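# Robust Gap Estimation Is Equivalent to No-Regret Learning Against Adaptive Adversaries in Sign-Symmetric Problems

Claude

*Autonomous unpublished manuscript*

## Abstract

We show that any algorithm with small high-probability regret against adaptive adversaries can be turned into an estimator of all gaps. The only structural assumption is that the problem is closed under changing the sign of the losses. Given an algorithm with regret $R$ over $T$ rounds, we run two copies of it as black boxes. For all policies and all rounds simultaneously, we estimate the policy's cumulative loss minus the learner's. The relative error is any chosen $\varepsilon\in(0,1]$, the additive error is $O(R+\sqrt{T\ln(1/\delta)})$, and the regret is at most $1/\varepsilon$ times the additive error. The converse is immediate, so the two tasks are equivalent. In the stochastic and stochastically constrained regimes the method estimates the ordinary gaps.

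We give two extensions. For finite action sets and base algorithms with $\tilde O(\sqrt T)$ regret, the estimates can be kept valid against adaptive adversaries while the regret is polylogarithmic in those two regimes, provided the optimal action is unique. For tabular reinforcement learning with fixed unknown transitions, the reduction holds up to a polynomial factor in the episode length and an additive term that is polylogarithmic in $T$.

## 1. Introduction

The gap of an action measures how much is lost by choosing it. Gaps determine the regret in stochastic environments, and they are often what an experimenter wants to learn. Their role in algorithms that must also withstand an adversary has been studied since Bubeck & Slivkins (2012) introduced the best-of-both-worlds problem.

Existing algorithms treat gaps in one of two ways. The first is to estimate them explicitly. EXP3++ does so for multiarmed bandits (Seldin & Slivkins, 2014; Seldin & Lugosi, 2017). Anonymous (n.d.), the starting point of this paper, bases the estimates on a pair of importance-weighted estimators, one for each direction of deviation, and conjectures an extension to reinforcement learning. For linear bandits, Lee et al. (2021, Assumption 1) ask for an adversarial algorithm whose estimation error on each action is a fraction of that action's excess loss. They verify this property for particular algorithms by going through their analyses. This approach yields gap estimates, but each new problem needs its own estimator, exploration scheme and concentration argument.

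The second way is to control the regret without estimating gaps. Tsallis-INF is the main example (Zimmert & Seldin, 2021), and Dann et al. (2023) extend the approach to algorithms that are stable under importance weighting. Anonymous (n.d.) notes that it is unknown whether gaps can be recovered from Tsallis-INF. Behind this lies a more general question: is knowing the gaps a stronger requirement than having small regret?

We show that against adaptive adversaries, in problems closed under a change of sign, it is not. Every high-probability regret bound yields estimates of the kind assumed by Lee et al., at the same rate (Theorem 3.1). We need no linearity, convexity or particular form of feedback, and we take no union bound over policies. Gaps are measured against the learner's own loss, and Proposition 3.3 shows that this cannot be replaced by the loss of the best policy. We then give a best-of-both-worlds version for finite action sets (Theorem 4.1). Finally, we obtain robust gap estimation in tabular reinforcement learning with unknown transitions (Theorem 5.1), by a different strategy from the conjectured one.

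The main difficulty is that a regret bound is one-sided. It says that no policy is much better than the learner, and says nothing about how much worse a policy is. We therefore apply it to residuals. A forecaster proposes synthetic losses. One copy of the algorithm looks for policies whose loss is overestimated, and a second copy looks for policies whose loss is underestimated. The forecaster can prevent the two copies from profiting jointly, so their regret bounds force the forecasts to be accurate for every policy. A slightly biased coin decides which copy plays, and this bias keeps the real regret small.

The forecaster's move is a halfspace response in the sense of Blackwell (1956); see also Abernethy et al. (2011). Generating synthetic data by fooling a no-regret learner is known under full information (Bousquet et al., 2020). So is deriving uniform martingale bounds from regret bounds (Rakhlin & Sridharan, 2017). Our contribution is a construction that works under partial feedback while keeping the regret small.

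Section 2 describes the setting, Section 3 the reduction, and Sections 4 and 5 the two extensions. Section 6 discusses limitations. The proofs are in the appendix.

## 2. Problem Setting

The game has $T$ rounds and an action set $\mathcal A$. Each context $x$ comes with a known class $\mathcal M(x)$ of *models*. A model $f$ assigns to each action $a$ a distribution of feedback. The feedback consists of a loss in $[-1,1]$, with mean $f(a)$, and an arbitrary side observation. For a distribution $p$ on actions, $f(p)$ denotes the average of $f(a)$ under $p$.

In round $t$ the environment chooses $x_t$ and $\ell_t\in\mathcal M(x_t)$. The algorithm sees $x_t$ and computes a distribution $p_t$ from $x_t$ and its history. It draws $A_t\sim p_t$ and receives feedback from $\ell_t$ at $A_t$, including the loss $y_t$. An *adaptive adversary* may randomize and may use all past actions and feedback.

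**Sign symmetry.** We assume that for every $f\in\mathcal M(x)$ there is a model $-f\in\mathcal M(x)$ with opposite mean losses. Its feedback is obtained from that of $f$ by a known transformation that does not depend on $f$, typically by negating all observed losses.

After rescaling $[0,1]$ to $[-1,1]$ where needed, this covers multiarmed, contextual, linear, sparse, kernel and Lipschitz bandits. It also covers feedback graphs in which the played action is observed, and episodic problems in which the adversary chooses both losses and transitions.

Let $\Pi$ be a class of policies mapping contexts to actions. For a model $f$ used in round $t$, write $f(\pi)=f(\pi(x_t))$. We assume that suprema over $\Pi$ are determined by a countable subset. Define
$$G_t(\pi)=\sum_{i=1}^t\big(\ell_i(\pi)-\ell_i(A_i)\big),\qquad \Lambda_t=\inf_{\pi\in\Pi} G_t(\pi),\qquad D_t(\pi)=G_t(\pi)-\Lambda_t .$$
Here $G_t(\pi)$ is the cumulative gap between $\pi$ and the learner, and $D_t(\pi)$ is the cumulative gap between $\pi$ and the best policy. The regret is $-\Lambda_t$.

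**Definition 2.1.** An algorithm is an *$(R,\delta)$-learner* if, against every adaptive adversary, with probability at least $1-\delta$,
$$G_t(\pi)\ge -R\qquad\text{for all }t\le T,\ \pi\in\Pi .$$

If a zero-loss model is available, a guarantee at time $T$ alone suffices, because the adversary could switch to that model after the first violation.

**Definition 2.2.** An algorithm is an *$(\varepsilon,E,\delta)$-gap estimator* if after each round it outputs $\hat G_t:\Pi\to\mathbb R$ such that, against every adaptive adversary, with probability at least $1-\delta$,
$$|\hat G_t(\pi)-G_t(\pi)|\le \varepsilon G_t(\pi)+E\qquad\text{for all }t\le T,\ \pi\in\Pi. \tag{1}$$

Condition (1) is a fixed-horizon form of Assumption 1 of Lee et al. (2021).

In the *stochastically constrained regime* there are no contexts, $\Pi=\mathcal A$, and some action $a^*$ satisfies $\mathbb E[\ell_t(a)-\ell_t(a^*)\mid\text{past}]=\Delta(a)\ge0$ for all $t$ and $a$. The stochastic regime is a special case.

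Throughout, $b=\sqrt{2T\ln(1/\delta)}$, and $O(\cdot)$ hides only universal constants.

## 3. Robust Gap Estimation from Any Learner

Algorithm 1 runs two copies of a learner, labelled $+$ and $-$. In each round one copy plays in the real environment and the other plays in a simulated one.

> **Algorithm 1** Gap Estimation from Two Learners
>
> *Input:* a learner and $\varepsilon\in[0,1]$. Set $\lambda=\frac{1+\varepsilon}{2+\varepsilon}$.
>
> For $t=1,\dots,T$:
> 1. Give $x_t$ to both copies and obtain $p_t^+$ and $p_t^-$.
> 2. Choose a forecast $m_t\in\arg\min_{m\in\mathcal M(x_t)}\{m(p_t^+)-m(p_t^-)\}$.
> 3. Draw $A_t^+\sim p_t^+$, $A_t^-\sim p_t^-$ and $I_t\sim\mathrm{Bernoulli}(\lambda)$ independently.
> 4. If $I_t=1$, play $A_t^+$ and give the real feedback to copy $+$. Give copy $-$ feedback simulated from $m_t$ at $A_t^-$. Set $w_t=1$.
> 5. If $I_t=0$, play $A_t^-$ and give the negated real feedback to copy $-$. Give copy $+$ feedback simulated from $-m_t$ at $A_t^+$. Set $w_t=-(1+\varepsilon)$.
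> 6. Output $\hat G_t(\pi)=\sum_{i\le t}\big(m_i(\pi)-m_i(p_i^+)+w_iy_i\big)$.

We assume that the minimum in step 2 is attained. Minimizing to within $1/T$ would add only a constant to the error. For multiarmed bandits, step 2 is simply $m_t(a)=\operatorname{sign}(p_t^-(a)-p_t^+(a))$. The algorithm never divides by the probability of an action.

**Theorem 3.1.** *In a sign-symmetric problem, Algorithm 1 applied to any $(R,\delta)$-learner is an $(\varepsilon,\ 9R+16b,\ 14\delta)$-gap estimator. Conversely, every $(\varepsilon,E,\delta)$-gap estimator with $\varepsilon>0$ is an $(E/\varepsilon,\delta)$-learner.*

The proof is in Appendix B. To state the equivalence explicitly, let $R^*(\delta)$ be the best achievable regret bound and $E^*(\delta)$ the best achievable additive error at $\varepsilon=\frac12$. Then
$$\tfrac12R^*(14\delta)\ \le\ E^*(14\delta)\ \le\ 9R^*(\delta)+16b .$$
At $\varepsilon=0$ the theorem gives up regret control and evaluates *all* policies to additive accuracy $9R+16b$.

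Gaps to the best policy are estimated by $\hat D_t(\pi)=\hat G_t(\pi)-\inf_{\pi'}\hat G_t(\pi')$. This is just the gap of $\pi$ on the forecast sequence.

**Corollary 3.2.** *If (1) holds with $\varepsilon\le1$, then for all $t$ and $\pi$,*
$$|\hat D_t(\pi)-D_t(\pi)|\le\varepsilon D_t(\pi)+2\varepsilon\Lambda_t+2E. \tag{2}$$
*In the stochastically constrained regime, with probability at least $1-\delta$, we have $\Lambda_t\le2b$ for all $t\le T$.*

The term $\Lambda_t$ is positive only when the learner beats every policy.

Known regret bounds now become gap estimation bounds. The table lists examples with $\varepsilon=\frac12$ and bounded losses.

| Problem | Base learner | Additive error and regret |
|---|---|---|
| $K$ arms, finite policy class | Beygelzimer et al. (2011) | $O(\sqrt{KT\ln(\lvert\Pi\rvert/\delta)})$ |
| Linear bandits in $\mathbb R^d$ | Zimmert & Lattimore (2022) | $\tilde O(d\sqrt T)$ |
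| Linear bandits on the Euclidean ball | Mayo (2026) | $\tilde O(\sqrt{dT})$ |
| Fixed-size subsets of $d$ items | Bacchiocchi et al. (2026) | $O(\sqrt{dT\ln(\lvert\mathcal A\rvert/\delta)})$ |

On the ball, the estimator of Lee et al. (2021) applied to a net gives $\tilde O(d\sqrt T)$, so the reduction gains a factor $\sqrt d$. The last row is optimal for small $\delta$ and long horizons, by the converse in Theorem 3.1 and the lower bound of Bacchiocchi et al.

The next proposition shows that neither the term $\Lambda_t$ nor sign symmetry can simply be removed.

**Proposition 3.3.**

*(a) Let $T$ be even and $\sqrt T\le E\le T/144$. Suppose that on every fixed loss sequence a two-armed algorithm has expected regret at most $Q$ and, with probability at least $0.9$, estimates $D_T(2)$ to within $D_T(2)/2+E$. Then $Q=\Omega(T^2/E^2)$.*

*(b) There is a problem without sign symmetry that has a $(0,0)$-learner, but in which every $(\frac12,E,\frac14)$-gap estimator has $E\ge T/4$.*

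Part (a) is a variant of the regret–inference trade-off of Simchi-Levi & Wang (2023). Both parts are proved in Appendix B.

## 4. Best-of-Both-Worlds Gap Estimation

Algorithm 1 may have regret of order $\sqrt T$ even in easy environments. Its estimates tell us when it can be run less often. In this section there are no contexts, and $\Pi=\mathcal A$ is finite with at least two actions. We assume that a $(\sqrt{Cn},\delta)$-learner is available for every horizon $n\le2T$, where $C\ge\ln(2|\mathcal A|/\delta)$.

Algorithm 2 tests a leading action and restarts when the test fails, in the manner of Bubeck & Slivkins (2012) and Lee et al. (2021). It also maintains valid estimates across the restarts.

> **Algorithm 2** Best-of-Both-Worlds Gap Estimation
>
> *Input:* $\varepsilon\in(0,\frac12]$. Set $\alpha=\varepsilon/2$.
>
> For each *stage* $n=1,2,4,\dots$, set $r=45\sqrt{Cn}$ and run *epochs* $\rho=1,\frac12,\frac14,\dots$ as follows:
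> 1. Restart Algorithm 1 with parameter $\alpha$ and horizon $2n$. Let $\hat g$ be its current output, initially zero.
> 2. For $n/\rho$ rounds, let Algorithm 1 play with probability $\rho$, and otherwise play the leader $a^\circ$. If $\rho<1$, end the stage as soon as $\hat g(a^\circ)>3r$ or Algorithm 1 has played $2n$ rounds.
> 3. If $\rho=1$, set $a^\circ\in\arg\min_a\hat g(a)$.
> 4. End the stage unless $\hat g(a^\circ)\le3r$ and $\hat g(a)\ge50r/\alpha$ for all $a\ne a^\circ$.
>
> The output $\hat G_t(a)$ is the sum, over all epochs begun so far, of $\hat g(a^\circ)+(\hat g(a)-\hat g(a^\circ))/\rho$. For $\rho=1$ this term is $\hat g(a)$.

**Theorem 4.1.** *In a sign-symmetric problem satisfying the assumptions of this section, with probability at least $1-18T\delta$, Algorithm 2 satisfies*
$$|\hat G_t(a)-G_t(a)|\le\varepsilon G_t(a)+E_t\qquad\text{for all }t\le T,\ a\in\mathcal A,$$
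*and its regret at time $t$ is at most $E_t/\varepsilon$. Against any adaptive adversary, $E_t=O(\sqrt{Ct})$. In the stochastically constrained regime with $\Delta_{\min}=\min_{a\ne a^*}\Delta(a)>0$, we also have*
$$E_t=O\left(\frac{C\ln(4t)}{\varepsilon\Delta_{\min}}\right).$$

The proof is in Appendix C. For $K\le T$ arms, $\delta=T^{-2}$ and constant $\varepsilon$, the regret in the stochastically constrained regime is $O(K\ln^2T/\Delta_{\min})$. Unlike the bound of Anonymous (n.d.), it holds with high probability and has no $K/\Delta(a)^3$ terms. It is weaker in depending on the smallest gap rather than on the individual gaps.

## 5. Robust Gap Estimation in Reinforcement Learning

Consider an episodic Markov decision process with $S$ states arranged in $H$ layers, one initial state, $K\ge2$ actions, and a fixed unknown transition kernel $P$. In episode $t$ an adaptive adversary chooses a table $\ell_t(s,a)\in[-1,1]$. The algorithm chooses a stochastic Markov policy $\pi_t$ as a function of its history. It observes its trajectory and the losses along it.

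Let $q^\pi(s,a)$ be the probability that $\pi$ visits $(s,a)$. For a table $f$, write $f(\pi)=\sum_{s,a}q^\pi(s,a)f(s,a)$. Definitions 2.1 and 2.2 apply with $G_t(\pi)=\sum_{i\le t}(\ell_i(\pi)-\ell_i(\pi_i))$ and $\Pi$ the set of all Markov policies. The guarantees must hold for every $P$.

Theorem 3.1 does not cover this problem, because simulating and evaluating a forecast require $P$. We make two changes. First, the forecast is built from the policies of the two copies alone. Second, the accumulated forecast is stored as a nonnegative table $\Gamma_t$ of state–action gaps. A nonnegative table can be evaluated to small relative error using only a rough model of $P$. Li & Tsuchiya (2026) use transition estimates of fixed relative accuracy for the different purpose of minimizing regret.

For $\varepsilon\in(0,1]$, set
$$\alpha=\frac\varepsilon2,\qquad \eta=\frac{\varepsilon}{8H^2},\qquad \kappa=16H^3,\qquad \iota=\ln\frac{2S^2KT}{\delta}.$$
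Let $n_t(s,a)$ count the visits before episode $t$, and let $\hat P_t$ be the empirical kernel, arbitrary at unvisited pairs. Let $\beta_t(s,a)=\min\{2,\ S\iota/(\eta\, n_t(s,a))\}$.

> **Algorithm 3** Gap Estimation with Unknown Transitions
>
> Set $\Gamma_0=0$ and $c_0=0$. For $t=1,\dots,T$:
> 1. Obtain $\pi_t^+$ and $\pi_t^-$ from two copies of the learner. With $\zeta(s,a)=\operatorname{sign}(\pi_t^+(a|s)-\pi_t^-(a|s))$, set
> $$m_t(s,a)=-2H\Big(\zeta(s,a)-\sum_{a'}\pi_t^-(a'|s)\,\zeta(s,a')\Big).$$
> 2. Going backwards from terminal value zero, compute $Q_t=\Gamma_{t-1}+m_t+\hat P_tv_t$ and $v_t(s)=\min_aQ_t(s,a)$. Set $\Gamma_t=Q_t-v_t$ and $u_t=\Gamma_t-\Gamma_{t-1}$.
> 3. Draw a uniform sign $\sigma_t$ and play $\pi_t=\pi_t^{\sigma_t}$.
> 4. Update only copy $\sigma_t$, giving it the trajectory and the values of $h_t^{\sigma_t}/(3\kappa)$ along it, where $h_t^\pm=\alpha\ell_t\pm(\ell_t-u_t)-\kappa\beta_t$.
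> 5. Obtain $c_t$ by adding to $c_{t-1}$ the sum of $\alpha\sigma_t\ell_t-u_t$ along the trajectory.
> 6. Output $\hat G_t(\pi)=c_t+{}$(the value of $\pi$ for the loss table $\Gamma_t$ under $\hat P_t$).

**Theorem 5.1.** *Applied to any $(R,\delta)$-learner for this problem, Algorithm 3 is an $(\varepsilon,E,13\delta)$-gap estimator with*
$$E=O\left(H^3R+H^4b+\frac{H^5S^2K\iota^2}{\varepsilon}\right).$$
*On the same event, (1) also holds with $c_t+\Gamma_t(\pi)$ in place of $\hat G_t(\pi)$, and the regret is at most $E/\varepsilon$.*

The proof is in Appendix D. Outside $R$ and logarithms, the numbers of states and actions appear only in a term that is polylogarithmic in $T$. For example, the learner of Lee et al. (2020) has $R=\tilde O(HS\sqrt{KT})$ plus lower-order terms, which gives $E=\tilde O(H^4S\sqrt{KT})$ plus lower-order terms.

The table $\Gamma_t$ estimates the usual state–action gaps. Let $\Gamma_t^*=Q^*-V^*$ be the true gap table for the loss $\sum_{i\le t}\ell_i$, so that $\Gamma^*_t(\pi)=D_t(\pi)$. Since $\min_\pi\Gamma_t(\pi)=0$, inequality (2) gives, for every $\pi$,
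$$|\Gamma_t(\pi)-\Gamma_t^*(\pi)|\le\varepsilon\,\Gamma_t^*(\pi)+2\varepsilon\Lambda_t+2E .$$

## 6. Discussion

In sign-symmetric problems, robust gap estimators need not be designed case by case. Each high-probability regret bound against adaptive adversaries gives one. In the other direction, an estimation lower bound above the scale $b$ gives a regret lower bound.

Several limitations remain. The reduction changes the inputs of the base algorithm and needs a high-probability guarantee. It therefore does not read gaps off an unmodified run of Tsallis-INF, whose standard guarantee concerns pseudo-regret. It is computationally efficient only when the base learner, the minimization in step 2 and the simulation are. In reinforcement learning we have not optimized the powers of $H$, and we do not prove polylogarithmic stochastic regret. Whether the equivalence extends to fixed unknown dynamics with function approximation is open.

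## References

Abernethy, J., Bartlett, P. L., and Hazan, E. Blackwell approachability and no-regret learning are equivalent. In *COLT*, 2011.

Anonymous. Robust best-of-both-worlds gap estimators based on importance-weighted sampling. Submission to the *ICML Workshop on Foundations of Reinforcement Learning and Control*, n.d.

Bacchiocchi, F., Cesari, T., and Colomboni, R. An efficient minimax-optimal algorithm for adversarial $m$-set bandits. arXiv:2608.12231, 2026.

Beygelzimer, A., Langford, J., Li, L., Reyzin, L., and Schapire, R. E. Contextual bandit algorithms with supervised learning guarantees. In *AISTATS*, 2011.

Blackwell, D. An analog of the minimax theorem for vector payoffs. *Pacific Journal of Mathematics*, 6, 1956.

Bousquet, O., Livni, R., and Moran, S. Synthetic data generators: sequential and private. In *NeurIPS*, 2020.

Bubeck, S. and Slivkins, A. The best of both worlds: stochastic and adversarial bandits. In *COLT*, 2012.

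Dann, C., Wei, C.-Y., and Zimmert, J. A blackbox approach to best of both worlds in bandits and beyond. In *COLT*, 2023.

Freedman, D. A. On tail probabilities for martingales. *Annals of Probability*, 3, 1975.

Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. In *ICML*, 2002.

Lee, C.-W., Luo, H., Wei, C.-Y., and Zhang, M. Bias no more: high-probability data-dependent regret bounds for adversarial bandits and MDPs. In *NeurIPS*, 2020.

Lee, C.-W., Luo, H., Wei, C.-Y., Zhang, M., and Zhang, X. Achieving near instance-optimality and minimax-optimality in stochastic and adversarial linear bandits simultaneously. In *ICML*, 2021.

Li, M. and Tsuchiya, T. Minimax optimal regret bound for adversarial MDPs with unknown transitions. arXiv:2611.36511, 2026.

Mayo, J. J. Curvature-matched exploration: high-probability $\tilde O(\sqrt{dT})$ regret for adversarial linear bandits on the Euclidean ball. arXiv:2611.37836, 2026.

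Rakhlin, A. and Sridharan, K. On equivalence of martingale tail bounds and deterministic regret inequalities. In *COLT*, 2017.

Seldin, Y. and Lugosi, G. An improved parametrization and analysis of the EXP3++ algorithm for stochastic and adversarial bandits. In *COLT*, 2017.

Seldin, Y. and Slivkins, A. One practical algorithm for both stochastic and adversarial bandits. In *ICML*, 2014.

Simchi-Levi, D. and Wang, C. Multi-armed bandit experimental design: online decision-making and adaptive inference. In *AISTATS*, 2023.

Zimmert, J. and Lattimore, T. Return of the bias: almost minimax optimal high probability bounds for adversarial linear bandits. In *COLT*, 2022.

Zimmert, J. and Seldin, Y. Tsallis-INF: an optimal algorithm for stochastic and adversarial bandits. *Journal of Machine Learning Research*, 2021.

## A. Concentration Inequalities

We use two standard maximal inequalities.

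* **Hoeffding–Azuma.** If $X_1,\dots,X_T\in[-1,1]$ are adapted, then with probability at least $1-\delta$ we have $\sum_{i\le t}(X_i-\mathbb E[X_i\mid\text{past}])\le b$ for all $t\le T$.
* **Freedman (1975).** A martingale started at zero, with increments bounded by $2$ and total conditional variance at most $v$, stays below $\sqrt{2vx}+4x/3$ with probability at least $1-e^{-x}$.

The following lemma replaces a union bound over policies.

**Lemma A.1.** *Suppose that a sign-symmetric problem has an $(R,\delta)$-learner. Consider a process that, in round $i$, determines a context $x_i$ and a model $f_i\in\mathcal M(x_i)$, and then draws $I_i\sim\mathrm{Bernoulli}(\lambda)$ independently of everything so far. With probability at least $1-3\delta$,*
$$\sum_{i\le t}(I_i-\lambda)f_i(\pi)\le R+\tfrac32b\qquad\text{for all }t\le T,\ \pi\in\Pi .$$

*Proof.* Let $I_i'$ be independent $\mathrm{Bernoulli}(\lambda)$ variables, independent of the whole process. Put $\xi_i=I_i-I_i'$.

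Run an auxiliary copy of the learner that does not affect the process. In round $i$ it draws an action $A_i'$ independently of $\xi_i$. If $\xi_i\ne0$, it receives fresh feedback from the model $-\xi_if_i$. Otherwise the round is discarded. Its regret guarantee and Hoeffding–Azuma give, with probability at least $1-2\delta$, for all $t$ and $\pi$,
$$\sum_{i\le t}\xi_if_i(\pi)\le R+\sum_{i\le t}\xi_if_i(A_i')\le R+b. \tag{3}$$

Whenever the claim fails, select a violating pair $(t,\pi)$ as a function of the original process. Conditionally on that process, Hoeffding's inequality gives $\sum_{i\le t}(I_i'-\lambda)f_i(\pi)\le b/2$ except with probability $\delta$. Adding this inequality to (3) would contradict the violation. Hence the claim fails with probability at most $3\delta$. ∎

The same proof applies in the setting of Section 5, with $Hb$ in place of $b$. There the auxiliary copy receives fresh trajectories from $P$.

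## B. Proofs for Section 3

### B.1. Proof of Theorem 3.1

The right side of (1) is nonnegative, so $G_t(\pi)\ge-E/\varepsilon$. This proves the converse.

For the main claim, put $\mu=1-\lambda=1/(2+\varepsilon)$, so that $\lambda=(1+\varepsilon)\mu$. All sums run over $i\le t$. All bounds below hold simultaneously for every $t$ and $\pi$.

**Step 1: the guarantees of the copies.** In round $i$ the two copies face the models
$$f_i^+=I_i\ell_i-(1-I_i)m_i,\qquad f_i^-=I_im_i-(1-I_i)\ell_i .$$
Each is one of $\pm\ell_i,\pm m_i$, so it lies in $\mathcal M(x_i)$. Neither depends on the current draws $A_i^\pm$. The distributions $p_i^\pm$ are functions of the current context and the copies' histories. Thus, for either copy, the rest of the system is an adaptive adversary. Except with probability $2\delta$,
$$\sum\big(f_i^\pm(\pi)-f_i^\pm(A_i^\pm)\big)\ge-R .$$

**Step 2: averaging over the coin.** Define the functions $\bar f_i^+=\lambda\ell_i-\mu m_i$ and $\bar f_i^-=\lambda m_i-\mu\ell_i$. For both signs,
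$$f_i^\pm-\bar f_i^\pm=(I_i-\lambda)(\ell_i+m_i).$$
Apply Lemma A.1 to $(\ell_i)$ and to $(m_i)$. Except with probability $6\delta$, this gives $\sum f_i^\pm(\pi)\le\sum\bar f_i^\pm(\pi)+2R+3b$. Hoeffding–Azuma gives $\sum f_i^\pm(A_i^\pm)\ge\sum\bar f_i^\pm(p_i^\pm)-b$, except with probability $2\delta$. With $F=3R+4b$, we obtain
$$\sum\big(\bar f_i^\pm(\pi)-\bar f_i^\pm(p_i^\pm)\big)\ge-F. \tag{4}$$

**Step 3: the two directions.** Let $z_i=\ell_i(p_i^+)-\ell_i(p_i^-)$. Since $\ell_i$ is a candidate in the minimization that defines $m_i$,
$$m_i(p_i^+)-m_i(p_i^-)\le z_i. \tag{5}$$
Fix $\pi$ and define
$$\bar g_i=\ell_i(\pi)-\lambda\ell_i(p_i^+)-\mu\ell_i(p_i^-),\qquad \tilde g_i=m_i(\pi)-m_i(p_i^+)+\lambda z_i .$$
Let $\bar G=\sum\bar g_i$ and $\tilde G=\sum\tilde g_i$. We have $\ell_i(\pi)-\ell_i(p_i^+)=\bar g_i-\mu z_i$ and $\ell_i(\pi)-\ell_i(p_i^-)=\bar g_i+\lambda z_i$. Therefore
$$\frac{\bar f_i^+(\pi)-\bar f_i^+(p_i^+)}{\mu}=(1+\varepsilon)\bar g_i-\tilde g_i,$$
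and, using (5),
$$\frac{\bar f_i^-(\pi)-\bar f_i^-(p_i^-)}{\lambda}=m_i(\pi)-m_i(p_i^-)-\mu z_i-\frac{\bar g_i}{1+\varepsilon}\ \le\ \tilde g_i-\frac{\bar g_i}{1+\varepsilon}.$$
Summing and applying (4) gives
$$X:=(1+\varepsilon)\bar G-\tilde G\ge-(2+\varepsilon)F,\qquad Y:=\tilde G-\frac{\bar G}{1+\varepsilon}\ge-\frac{2+\varepsilon}{1+\varepsilon}F .$$
It follows that
$$\tilde G-(1-\varepsilon)\bar G=\frac{\varepsilon X+2(1+\varepsilon)Y}{2+\varepsilon}\ge-(2+\varepsilon)F .$$
Together with the bound on $X$, this proves $|\tilde G-\bar G|\le\varepsilon\bar G+3F$.

**Step 4: the observed quantities.** The conditional mean of $\ell_i(A_i)$ is $\lambda\ell_i(p_i^+)+\mu\ell_i(p_i^-)$. The conditional mean of $w_iy_i\in[-2,2]$ is $\lambda z_i$. So $G_t(\pi)-\bar G$ and $\hat G_t(\pi)-\tilde G$ are martingales that do not depend on $\pi$. Except with probability $4\delta$, their absolute values are at most $b$ and $2b$, respectively. Hence
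$$|\hat G_t(\pi)-G_t(\pi)|\le\varepsilon\big(G_t(\pi)+b\big)+3F+3b\le\varepsilon G_t(\pi)+9R+16b .$$
The failure probabilities add up to $14\delta$. ∎

### B.2. Proof of Corollary 3.2

Take infima in $(1-\varepsilon)G_t-E\le\hat G_t\le(1+\varepsilon)G_t+E$. This gives $|\inf_\pi\hat G_t(\pi)-\Lambda_t|\le\varepsilon\Lambda_t+E$. Adding (1) and substituting $G_t=D_t+\Lambda_t$ proves (2).

In the stochastically constrained regime, $\Lambda_t\le G_t(a^*)$. The latter is a supermartingale with increments in $[-2,2]$, so Hoeffding–Azuma bounds it by $2b$. ∎

### B.3. Proof of Proposition 3.3

(a) Arm 1 always has loss $0$. In the first half of the game, arm 2 has independent $\pm1$ losses with mean $\frac12+\theta$. In the second half it has loss $-\frac12$. We compare $\theta=0$ with $\theta=\gamma:=36E/T\le\frac14$.

The total loss of arm 2 has mean $\theta T/2$ and variance at most $T/2$. By Chebyshev's inequality it is within $3E$ of its mean, except with probability $1/18$. So, except with probability $0.1+1/18<\frac14$, the estimate is at most $5.5E$ when $\theta=0$ and at least $6.5E$ when $\theta=\gamma$. By Pinsker's inequality, the KL divergence between the two transcript laws is at least $\frac12$.

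Let $N$ count the pulls of arm 2 in the first half. The divergence equals
$$\mathbb E_0[N]\cdot\mathrm{kl}\big(\tfrac34,\tfrac34+\tfrac\gamma2\big)\le3\gamma^2\,\mathbb E_0[N].$$
Now replace the second half by zero losses, which does not change $N$. The expected regret to arm 1 is then $\mathbb E_0[N]/2\le Q$. Therefore $Q\ge1/(12\gamma^2)$.

(b) Take arms $0,1,\dots,4T$ with losses in $[0,1]$, where arm $0$ always has loss $0$. Playing arm $0$ is a $(0,0)$-learner.

Run a gap estimator on all-zero losses. Some arm $a\ne0$ is ever played with probability at most $\frac14$. Couple this run with one in which $a$ always has loss $1$. With probability at least $\frac14$, arm $a$ is never played and (1) holds in both runs. The common output then satisfies $T/2-E\le\hat G_T(a)\le E$. ∎

## C. Proof of Theorem 4.1

### C.1. One epoch

At a given time in an epoch, let $g(a)$ be the sum of $\ell_i(a)-\ell_i(A_i)$ over the rounds played by Algorithm 1. Let $d(a)$ be the sum of $\ell_i(a)-\ell_i(a^\circ)$ over all rounds of the epoch. The epoch contributes $d(a)+g(a^\circ)$ to $G_t(a)$.

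Conditionally on the past, except with probability $15\delta$, the following hold at all times and for all $a$:
$$|\hat g(a)-g(a)|\le\alpha g(a)+r,\qquad |g(a)-g(a^\circ)-\rho d(a)|\le r. \tag{6}$$

The first inequality is Theorem 3.1, since $9\sqrt{2Cn}+32\sqrt{Cn}\le r$. The second is trivial for $\rho=1$. An epoch with $\rho<1$ occurs only if the first epoch passed the test in step 4. Since $\hat g\le4n$ in that epoch, passing forces $n\ge3C$. The second inequality then follows from Freedman's inequality with $v=4n$ and $x=C$, and a union bound over actions and signs.

There are at most $T$ epochs. From now on we assume (6) in all of them. In particular, $g(a)\ge-r/\alpha$ always.

### C.2. One stage

Suppose that a stage has begun epochs $j=0,\dots,k$, with $\rho_j=2^{-j}$. Let $G$ and $\hat G$ be its contributions to $G_t$ and $\hat G_t$. We claim that
$$|\hat G(a)-G(a)|\le2\alpha G(a)+5(k+1)r. \tag{7}$$
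For $k=0$ this follows from (6), because $\alpha g(a)+r\ge0$.

Let $k\ge1$. In each epoch, $\hat g(a^\circ)\le3r$ held either at its latest round or one round earlier. Since $\alpha\le\frac14$, (6) gives $g(a^\circ)\le4r/(1-\alpha)+2\le6r$. Hence $|\hat g(a^\circ)-g(a^\circ)|\le2.5r$ and $g(a)\le\rho d(a)+7r$. Substituting these into (6),
$$|\hat g(a)-\hat g(a^\circ)-\rho d(a)|\le\alpha\rho d(a)+7r. \tag{8}$$

Fix $a\ne a^\circ$. In the last epoch,
$$\rho_kd_k(a)\ge-r/\alpha-7r\ge-3r/\alpha .$$
Every earlier epoch passed the test, so for $j<k$,
$$\rho_jd_j(a)\ge\frac{50r/\alpha-r}{1+\alpha}-7r\ge38r/\alpha .$$
Keeping only the last two epochs gives
$$\alpha\sum_jd_j(a)\ge(38\cdot2^{k-1}-3\cdot2^k)\,r=16\cdot2^kr\ge\sum_j\frac{7r}{\rho_j}.$$

Divide (8) by $\rho_j$, sum over $j$, and add the errors in $\hat g(a^\circ)$. This yields
$$|\hat G(a)-G(a)|\le2\alpha\sum_jd_j(a)+2.5(k+1)r .$$
The same bound holds for $a=a^\circ$, where every $d_j(a)$ is zero. Finally,
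$$\sum_jd_j(a)=G(a)-\sum_jg_j(a^\circ)\le G(a)+(k+1)r/\alpha,$$
which proves (7).

### C.3. Summing over stages

Stage $n$ begins after at least $n-1$ rounds. If it has begun by time $t$, then $n\le t$ and $k+1\le\log_2(4t/n)$. Let $\bar n$ be the latest such stage. Summing (7) proves the estimate in the theorem with
$$E_t=\sum_{n=1,2,4,\dots,\bar n}225\sqrt{Cn}\,\log_2\frac{4t}{n}=O\Big(\sqrt{C\bar n}\,\log_2\frac{4t}{\bar n}\Big)=O(\sqrt{Ct}). \tag{9}$$
The regret bound follows as in the converse of Theorem 3.1.

### C.4. The stochastically constrained regime

In each epoch, except with probability $3\delta$, three further properties hold.

* At all times $g(a^*)\le r$. This is Hoeffding–Azuma over at most $2n$ sampled rounds.
* If the epoch is completed, then $\rho\sum_i(\ell_i(a)-\ell_i(a^*))\ge n\Delta(a)-r$ for all $a$. This is Hoeffding–Azuma with a union bound.
* Algorithm 1 plays fewer than $2n$ rounds. For $\rho<1$ this follows from the Chernoff bound $e^{-n/3}\le\delta$.

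Suppose $n\Delta_{\min}\ge70r/\alpha$. In an epoch with $\rho=1$ or $a^\circ=a^*$, (6) gives $\hat g(a^*)\le3r$ throughout. At its end, for $a\ne a^*$,
$$\hat g(a)\ge(1-\alpha)\big(n\Delta_{\min}-2r-r/\alpha\big)-r\ge50r/\alpha .$$
So the first epoch selects $a^\circ=a^*$, and the stage never ends. Consequently $\bar n=O(C/(\varepsilon\Delta_{\min})^2)$, and (9) gives the second bound. The total failure probability is at most $18T\delta$. ∎

## D. Proof of Theorem 5.1

### D.1. Preliminary bounds

By construction, $\min_a\Gamma_t(s,a)=0$ in every state. Since $\|m_t\|_\infty\le4H$, backward induction gives $\|v_t\|_\infty\le4H^2$ and $\|m_t+\hat P_tv_t\|_\infty\le4H^2$. Thus $u_t=m_t+\hat P_tv_t-v_t$ satisfies $\|u_t\|_\infty\le8H^2$. It follows that $\|h_t^\pm\|_\infty\le3\kappa$, so both copies receive admissible losses.

Apply Bernstein's inequality to every transition and every sample size $n\le T$. Except with probability $\delta$,
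$$|\hat P(s'|s,a)-P(s'|s,a)|\le\sqrt{\frac{2P(s'|s,a)\iota}{n}}+\frac{\iota}{3n}\le\eta P(s'|s,a)+\frac{\iota}{\eta n}.$$
Two distributions are at $L^1$ distance at most $2$. Hence, for every function $V$ and every $t$, entrywise,
$$|(\hat P_t-P)V|\le\eta P|V|+\beta_t\|V\|_\infty. \tag{10}$$

### D.2. The forecast inequality

Drop the index $t$, and for a table $f$ write $[f]=f(\pi^+)-f(\pi^-)$. We show that
$$[\ell-u]\ge-4H^2\big(\beta(\pi^+)+\beta(\pi^-)\big). \tag{11}$$

The performance difference identity (Kakade & Langford, 2002) states that
$$[f]=\sum_sq^{\pi^+}(s)\sum_a\big(\pi^+(a|s)-\pi^-(a|s)\big)\,Q_f^{\pi^-}(s,a).$$
Here $q^{\pi^+}(s)$ is the probability of visiting $s$, and $Q_f^{\pi^-}$ is the action-value function of $\pi^-$ for the loss $f$. Put $\tau=\sum_sq^{\pi^+}(s)\|\pi^+(\cdot|s)-\pi^-(\cdot|s)\|_1$. Then $|[f]|\le H\|f\|_\infty\tau$.

The table $m$ has mean zero under $\pi^-$ in every state. So $Q_m^{\pi^-}=m$, and $[m]=-2H\tau$ whatever $P$ is.

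The sum of $Pv-v$ along a trajectory telescopes in expectation, so $[Pv-v]=0$. Hence
$$[\ell-u]=[\ell-(\hat P-P)v]+2H\tau .$$
By (10) and $4H^2\eta\le1$, we can write $\ell-(\hat P-P)v=f+f'$ with $\|f\|_\infty\le2$ and $|f'|\le4H^2\beta$. Since $[f]\ge-2H\tau$, inequality (11) follows.

### D.3. Accuracy of the gap table

With sums over $i\le t$, define
$$Z=\sum\sigma_i(\ell_i-u_i)(\pi_i),\qquad U=\sum\beta_i(\pi_i),\qquad B(\pi)=\sum\beta_i(\pi),$$
$$\tilde G(\pi)=\Gamma_t(\pi)+\sum(\alpha\sigma_i\ell_i-u_i)(\pi_i).$$

Each copy faces an adaptive adversary on the episodes in which it plays. For $j\in\{+1,-1\}$, combine the guarantee of copy $j$ with Lemma A.1, applied to $h_i^j/(3\kappa)$ and the fair coin $\mathbb 1(\sigma_i=j)$. Except with total probability $8\delta$,
$$\sum\Big(h_i^j(\pi)-2\cdot\mathbb 1(\sigma_i=j)\,h_i^j(\pi_i)\Big)\ge-3\kappa(4R+3Hb).$$
Substitute $2\cdot\mathbb 1(\sigma_i=j)=1+j\sigma_i$ and $\sum u_i=\Gamma_t$. The left side is then at most
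$$\alpha G_t(\pi)+j\big(G_t(\pi)-\tilde G(\pi)\big)-Z-\kappa B(\pi)+2\kappa U .$$
Using both signs,
$$|\tilde G(\pi)-G_t(\pi)|+\kappa B(\pi)\le\alpha G_t(\pi)-Z+2\kappa U+3\kappa(4R+3Hb). \tag{12}$$

We now apply Hoeffding–Azuma three times, with total failure probability $4\delta$.

* The increments of $Z+4H^2U$ are bounded by $17H^3$. By (11), their conditional means are nonnegative whenever (10) holds. So $-Z\le4H^2U+17H^3b$.
* Each pair $(s,a)$ is visited at most once per episode. The sum of the $\beta_i$ along all trajectories is therefore at most $SK(2+S\iota(1+\ln T)/\eta)$. So $U=O(S^2K\iota^2/\eta+Hb)$.
* The difference $c_t+\Gamma_t(\pi)-\tilde G(\pi)$ is a martingale that does not depend on $\pi$. Its absolute value is at most $9H^3b$.

Inserting these bounds into (12) gives, for all $t$ and $\pi$,
$$|c_t+\Gamma_t(\pi)-G_t(\pi)|+\kappa B(\pi)\le\alpha G_t(\pi)+E_1, \tag{13}$$
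where $E_1=O(H^3R+H^4b+H^5S^2K\iota^2/\varepsilon)$.

### D.4. Evaluating the table

Fix $t$ and $\pi$. Let $\hat V$ be the value function of $\pi$ for $\Gamma_t$ under $\hat P_t$. Then $0\le\hat V\le8H^3t$.

Let $(s_h,a_h)$ be a trajectory of $\pi$ under the true kernel. Put $X_h=\mathbb E\hat V(s_h)$ and $X_{H+1}=0$, so that $\hat G_t(\pi)=c_t+X_1$. By (10),
$$\big|X_h-\mathbb E\Gamma_t(s_h,a_h)-X_{h+1}\big|\le\eta X_{h+1}+8H^3t\,\mathbb E\beta_t(s_h,a_h).$$
Sum this from any layer onwards. Since $\Gamma_t\ge0$ and $\eta H\le\frac12$, we get $\max_hX_h\le2\Gamma_t(\pi)+16H^3t\beta_t(\pi)$. Summing over all layers then gives
$$|X_1-\Gamma_t(\pi)|\le2\eta H\,\Gamma_t(\pi)+16H^3t\,\beta_t(\pi)\le\tfrac\alpha2\Gamma_t(\pi)+\kappa B(\pi). \tag{14}$$
The last step uses that $\beta_i$ is nonincreasing in $i$.

It remains to bound $\Gamma_t(\pi)$. By (13), every policy has $G_t\ge-E_1/\alpha$. A policy that is greedy for $\Gamma_t$ has value zero for that table, and applying (13) to it gives $c_t\ge-E_1/\alpha$. Applying (13) to $\pi$ now gives
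$$\Gamma_t(\pi)\le(1+\alpha)\big(G_t(\pi)+E_1/\alpha\big),$$
and hence $\frac\alpha2\Gamma_t(\pi)\le\alpha G_t(\pi)+E_1$.

Add (13) and (14). The terms $\kappa B(\pi)$ cancel, leaving
$$|\hat G_t(\pi)-G_t(\pi)|\le2\big(\alpha G_t(\pi)+E_1\big)=\varepsilon G_t(\pi)+2E_1 .$$
The same bound for $c_t+\Gamma_t(\pi)$ follows from (13), and the regret bound follows because the right side is nonnegative. The failure probabilities add up to $13\delta$. ∎
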